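# Shaping That Is Only Right on Average: The Sample Complexity of Control with Noisy Reward Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reward shaping usually assume that the shaping term is close to the optimal value function at every state. We show that what governs sample complexity is mainly the systematic part of the error, and that the random part may be far larger than the values themselves. Consider any stochastic MDP with effective horizon $H$ in which a single action loses at most $L$ in value. Suppose that the shaping term is a fixed function whose errors are unbiased, independent across states, and of size polynomial in $H$. We give an algorithm that uses a simulator to come within $\varepsilon H$ of optimal with $H^{O((L/\varepsilon)\log H)}$ samples, with no dependence on the number of states. We prove that this exponent is optimal up to a constant factor. In contrast, adversarial errors of $0.2\%$ can force $2^{\Omega(H)}$ samples in the same class of MDPs.

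## 1 Introduction

Rewards are shaped because realistic state spaces are too large to cover. Gupta et al. [9] gave a formal account of this practice. They model shaping by a function $\widetilde V$ with $V^\star\le\beta\widetilde V$, and bound regret by the size of an *effective state space*, the part of the MDP that this inequality fails to prune.

That account does not say when shaping makes a large problem tractable. In the experiments of [9], $\widetilde V$ is $V^\star$ multiplied by an independent random factor at each state. For such shaping the effective state space can be exponential in the horizon (Section 7.1). Yet the errors carry no bias, so one may hope that they cancel. The authors of [9] name the pointwise nature of their assumption as a limitation, and ask for a correlation-based condition that holds in expectation. We take up this question:

> *If a shaping term is wrong at every state but right on average, how many samples does near-optimal control require?*

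We answer it for *recoverable* MDPs, in which no single action is catastrophic. For a fixed small accuracy, a fixed number of actions and a fixed cost of a mistake, there are three regimes.

| Error in the shaping term | Worst-case sample complexity |
|---|---|
| None | $\mathrm{poly}(H)$, by one-step lookahead |
| Independent, up to $50\%$ per state | $H^{\Theta(\log H)}$ (this work) |
| Adversarial, up to $0.2\%$ per state | $2^{\Omega(H)}$ (this work) |

The difficulty is that the noise is frozen. Reading $\widetilde V(s)$ twice gives nothing new, so errors can only be averaged over different states, and those states have different values. Our algorithm rests on two ideas. (1) From any state, either some policy quickly spreads over many states, which lets us average, or every policy is likely to stay in a small region, which lets us plan far ahead cheaply. (2) The time allowed for spreading grows in proportion to the depth already planned, so the bias of averaging is always a small fraction of the elapsed time.

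In summary, we obtain a guarantee for inexact shaping that involves no state count, effective or otherwise, and we show that its quasi-polynomial rate is the true one.

## 2 Related Work

**Reward Shaping and Value Advice.** Ng et al. [14] showed that potential-based shaping preserves optimal policies. The regret bounds of [8, 9] scale with the number of states or state-action pairs that the advice leaves unresolved. Cheng et al. [5] use a heuristic to shorten the horizon, at the price of a bias that depends on its error. These results do not exploit cancellation of errors across states.

**Search with Random Heuristic Errors.** This is the closest line of work. Huyn, Dechter and Pearl [10] showed that independent relative errors can make A\* exponential on a tree. Asai [2] studies greedy best-first search under frozen, unbiased, independent noise. Boczkowski et al. [4] search trees with permanently faulty pointers, and [3, 6] search graphs with adversarial distance predictions. All of these concern reaching a goal in a deterministic graph. We treat near-optimal control with general rewards and stochastic, irreversible dynamics.

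**Planning with a Simulator.** Sparse sampling [11] is independent of the number of states but exponential in the lookahead depth. With an approximate terminal value, the standard analysis requires a depth proportional to its largest error [7]; see [15] for state-dependent depths. We build on sparse sampling. The idea that tree search benefits from averaging evaluation errors appears informally in [17]. Our probing routine adapts the explore-or-exploit dichotomy of [12] and the policy covers of [1]. Recoverability comes from imitation learning [16].

## 3 Overview

We consider a discounted MDP with a countable state space $\mathcal S$, $A\ge2$ actions, unknown transitions $P$, and known rewards $r(s,a)\in[0,1]$. The effective horizon $H=1/(1-\gamma)\ge2$ is an integer. The agent controls one trajectory from $s_0$. Between real steps, it may simulate a transition from any state it has seen, and read $\widetilde V$ there. In a deterministic MDP, a simulator call can be replaced by an episode that replays actions from $s_0$.

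The *loss* of the agent is $V^\star(s_0)-V^\pi(s_0)$. Its *sample complexity* at accuracy $\varepsilon$ is the largest number of transitions, real or simulated, that it observes during the first $\lceil H/\varepsilon\rceil$ steps.

For intuition, picture a maze. In a richly branching area, many states lie within a few steps of $s$. Their values are close to $V^\star(s)$, so averaging $\widetilde V$ over them estimates $V^\star(s)$ well. In a corridor there is little to average, but there is also little to search. The hard environments mix these two situations at many scales.

**Theorem 3.1 (Main, informal).** *For unbiased shaping with independent errors of size between $H$ and $\mathrm{poly}(H)$, the minimax sample complexity of attaining loss $\varepsilon H$ is*
$$H^{\Theta\left((L/\varepsilon)\log H\right)}.$$

The upper bound holds relative to any benchmark $V^\circ$ of the following kind. The reader may take $V^\circ=V^\star$.

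**Assumption 1 (Recoverability).** There are $V^\circ:\mathcal S\to[0,H]$ and $L\in[1,H]$ such that $Q^\circ=r+\gamma PV^\circ$ satisfies, for all $s$,
$$\max_aQ^\circ(s,a)\ge V^\circ(s),\qquad \min_aQ^\circ(s,a)\ge V^\circ(s)-L.$$

The first inequality holds for the value function of every stationary policy. The second holds for $V^\star$ with $L=2$ in every deterministic maze whose moves can be undone in one step. It restricts only actions: chance may change the value by any amount.

**Assumption 2 (Bias and noise).** The shaping term is drawn once, independently of the transitions, and $|\widetilde V(s)-V^\circ(s)-\xi(s)|\le b$ for all $s$. Here $b\in[0,H]$, and for some $\sigma\ge1$ and all finitely supported $w:\mathcal S\to\mathbb R$,
$$\mathbb E\exp\langle w,\xi\rangle\le\exp\left(\sigma^2\|w\|_2^2/2\right).$$

Independent uniform factors in $[1/2,3/2]$ give $b=0$ and $\sigma=H$. Independence is not essential. Centered errors in $[-H,H]$ that are arbitrarily dependent within independent groups of $B$ states give $\sigma=H\sqrt B$.

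**Contributions.** Theorem 5.4 is the upper bound under these assumptions. Theorem 5.5 shows that its exponent is tight in $L$, $\varepsilon$ and $H$ simultaneously, and that an exponential dependence on the bias $b$ is unavoidable. Corollary 6.1 removes the need to know $L$ or the scale of the shaping.

## 4 The Lookahead-Pooled Algorithm

Fix $\varepsilon,\delta\in(0,1)$ and set
$$T=\Big\lceil \frac H\varepsilon\Big\rceil,\qquad J_0=\Big\lceil\frac{b+L}{\varepsilon}\Big\rceil+\Big\lceil\frac{4L}{\varepsilon}\ln T\Big\rceil,\qquad J=6J_0,\qquad \eta=\frac{\varepsilon}{2(J+1)}.$$
Let $n$ be the least positive integer with
$$4A(J+3)\,T\,(An^3)^{3T}\exp\Big(-\frac{n\eta^2}{8T^4\sigma^2}\Big)\le\varepsilon\delta. \tag{1}$$
Thus $n$ is at most polynomial in $A,H,\sigma,1/\varepsilon$ and $\log(1/\delta)$.

**Nodes and samples.** The agent divides time into *blocks*, and blocks into *stages*. A *node* $(s,t)$ is a state together with an *age*, the time since the block began. For each node and action, $\widehat P_t(\cdot|s,a)$ is the empirical distribution of $n^3$ simulator draws. These draws are independent across $(s,t,a)$, are made when first needed, and are then stored. The *sample graph* joins $(s,t)$ to $(s',t+1)$ whenever $s'$ is one of them. A hat denotes probability or expectation under the empirical transitions. Ties are broken by a fixed rule.

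**Plans.** A stage starting at $(s,t)$, with $t<T$, lasts at most
$$k(t)=\begin{cases}1,& t<b/\varepsilon,\\ \max\{1,\lfloor\varepsilon t/L\rfloor\},&\text{otherwise}\end{cases}$$
steps. A *region* is a finite set $C\ni(s,t)$ of nodes with ages in $[t,t+k(t))$. A *plan* assigns an action to each node of a region. It is run from $(s,t)$ until the first node $(s',t+\tau)\notin C$, called the *exit*. The exit is *early* if $\tau<k(t)$ and is a *time-out* otherwise. We write $R=\sum_{u<\tau}\gamma^ur_u$ for the reward collected.

> **Algorithm 1: Probe$(s,t)$**
> 1. Set $C_1=\{(s,t)\}$.
> 2. For $i=1,\dots,n$:
>    - By backward induction, find the plan $\pi_i$ on $C_i$ that maximizes $\widehat{\mathbb P}(\text{early})$.
>    - If this probability is at most $1/2$, return **closed** with region $C_i$.
>    - Let $\mu_i(y)=\widehat{\mathbb P}^{\pi_i}(\text{early exit at }y)$.
>    - Set $C_{i+1}=C_i\cup\{y:\mu_1(y)+\dots+\mu_i(y)\ge1\}$.
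> 3. Return **open** with the uniform mixture of $\pi_1,\dots,\pi_n$.

**Lookahead values.** Set $W_j(s,t)=H$ if $j=0$ or $t\ge T$. Otherwise, at a closed node with region $C$,
$$W_j(s,t)=\max_{\text{plans on }C}\widehat{\mathbb E}\big[R+\gamma^\tau W_{j-1}(s',t+\tau)\big]. \tag{2}$$
At an open node, with the expectation taken under the mixture,
$$W_j(s,t)=\operatorname{clip}_{[0,H]}\Big(2\varepsilon t+\widehat{\mathbb E}\big[R+\gamma^\tau\big(\mathbf 1_{\rm early}\widetilde V(s')+\mathbf 1_{\text{time-out}}W_{j-1}(s',t+\tau)\big)\big]\Big). \tag{3}$$
The shaping enters only through the average in (3), whose weights are chosen without looking at it.

> **Algorithm 2: Lookahead-Pooled**
> 1. Set $s=s_0$, $t=0$, $j=J$.
> 2. If $(s,t)$ is closed, run a maximizing plan of (2) in the real environment. If it is open, run a plan drawn from the mixture.
> 3. Replace $(s,t)$ by the exit, and decrease $j$ by one.
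> 4. If the stage was open and the exit early, or if $j=0$, or if $t\ge T$, begin a new block with $(t,j)=(0,J)$. In either case go to step 2.

A block that ends for any reason other than an open early exit is said to be *cut*. Given $\widetilde V$ and the full table of samples, Algorithm 2 is a fixed randomized policy $\pi$.

## 5 Analyzing Lookahead-Pooled

We first record what the probe achieves.

**Lemma 5.1 (Spread or stay).** *Every region on which Probe plans has at most $n$ nodes. At an open node, the weights $w(x)=\widehat{\mathbb E}[\gamma^\tau\mathbf 1\{\text{early},\,s'=x\}]$ satisfy $\|w\|_1\le1$ and $\|w\|_2^2\le2T/n$.*

Call a node $(s,t)$ *good* if both of the following hold.

- **(G1)** For every action $a$, we have $\|\widehat P_t(\cdot|s,a)-P(\cdot|s,a)\|_\infty\le\eta/(2nHT)$. Moreover, each of $V^\circ,W_0(\cdot,t+1),\dots,W_J(\cdot,t+1)$ has the same mean under these two distributions up to $\eta/(2T)$.
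- **(G2)** If $t<T$ and the node is open, then $|\langle w,\xi\rangle|\le\eta$.

A node is *sound* if all nodes of age below $2T$ that are reachable from it in the sample graph, including itself, are good. At sound nodes the lookahead values are nearly optimistic, and the agent nearly collects them.

**Lemma 5.2 (Optimism).** *At a sound node, $W_j(s,t)\ge V^\circ(s)-2j\eta$ for $0\le j\le J$.*

**Lemma 5.3 (One stage).** *Consider a real stage started at a sound node $(s,t)$ with counter $j$. Let $Y=V^\circ(s')$ after an open early exit, and $Y=W_{j-1}(s',t+\tau)$ otherwise. Then*
$$W_j(s,t)\le\mathbb E[R+\gamma^\tau Y]+2\eta+3\varepsilon t\,\mathbf 1_{\rm open}.$$
*Moreover, with probability at least $1/3$ the stage* succeeds*, meaning that it exits early if open and times out if closed.*

### 5.1 Sample Complexity

**Theorem 5.4 (Upper bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$ over the shaping term and the samples,*
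$$V^\pi(s_0)\ge V^\circ(s_0)-14\varepsilon H.$$
*The number of simulator calls per step is always at most*
$$2(An^4)^J=\Big(\frac{AH\sigma\ln(e/\delta)}{\varepsilon}\Big)^{O\left(\frac{b+L\log(H/\varepsilon)}{\varepsilon}\right)}.$$

The noise level $\sigma$ appears only in the base, whereas the bias $b$ appears in the exponent.

**Theorem 5.5 (Lower bounds).** *There are absolute constants $c>0$ and $H_0$ with the following property. Let $H\ge H_0$ and $\varepsilon\le2^{-10}$, and let $L\ge2$ be an integer with $L/\varepsilon\le H^{1/10}$. Suppose that an agent with sample complexity $N$ has expected loss at most $\varepsilon H$ on every finite deterministic three-action MDP satisfying Assumption 1 with $V^\circ=V^\star$.*

*(a) If it does so when $\widetilde V(s)=U_sV^\star(s)$, with $U_s$ independent and uniform on $[1/2,3/2]$, then $N\ge H^{c(L/\varepsilon)\log H}$.*

*(b) If it does so whenever $\|\widetilde V-V^\star\|_\infty\le b$, where $400\le b\le\varepsilon H$, then $N\ge2^{cb/\varepsilon}$.*

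*Both bounds hold even if the agent may read $\widetilde V$ everywhere and simulate from any state.*

Let $N^\star$ be the minimax sample complexity of expected loss $\varepsilon H$ under Assumptions 1 and 2 with $V^\circ=V^\star$. Take $3\le A\le\mathrm{poly}(H)$, $H\le\sigma\le\mathrm{poly}(H)$ and $b\le\varepsilon H$, with $H,L,\varepsilon$ as in Theorem 5.5. Applying Theorem 5.4 with accuracy and failure probability $\varepsilon/15$, we obtain
$$\Omega\Big(\frac{b+L\log^2H}{\varepsilon}\Big)\le\log N^\star\le O\Big(\frac{b\log H+L\log^2H}{\varepsilon}\Big). \tag{4}$$
The two sides match whenever $b=O(L\log H)$. This is the formal version of Theorem 3.1.

### 5.2 Proof Intuitions and Sketch for Theorem 5.4

**Paying for averaging.** An open stage at age $t$ takes up to $\varepsilon t/L$ arbitrary actions, and so distorts values by $O(\varepsilon t)$. With constant probability it also ends the block. We can therefore charge the distortion to the $t$ steps already taken, at $O(\varepsilon)$ per step.

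**Bounding the depth.** With constant probability, a stage either ends the block or runs for its full length. After an initial period, each full-length stage multiplies the age by $1+\Omega(\varepsilon/L)$. Hence about $(L/\varepsilon)\log T$ stages span the whole horizon. Each stage has only polynomially many exits, which gives the sample bound. Appendix A contains the full argument.

## 6 Practical Considerations: Model Selection

Neither $L$ nor the scale and offset of the shaping need to be known.

**Corollary 6.1.** *Suppose that the agent observes $Z:\mathcal S\to[0,1]$, and that Assumptions 1 and 2 hold with $b=0$ for $\widetilde V=a_0+a_1Z$. The numbers $L$ and $a_0,a_1\in[-B,B]$ are unknown, while $\sigma$ and the integer $B\ge1$ are known. For any $\kappa\ge2$, with probability $1-\delta$ the agent can select a policy of value at least $V^\circ(s_0)-O(LH/\kappa)$. Both the selection and each step of the policy use $(AH\sigma B\kappa\ln(e/\delta))^{O(\kappa\log(\kappa H))}$ simulator calls.*

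*Proof.* Create a copy of Algorithm 2 for each pair of integers $a_0',a_1'\in[-B,B]$ and each integer $1\le L'\le\min\{H,\kappa/2\}$. Use $b=1$, $\varepsilon=L'/\kappa$ and failure probability $\delta/2$. Every copy has $J=O(\kappa\log(\kappa H))$.

If $\lceil L\rceil>\kappa/2$, the value guarantee is trivial. Otherwise Theorem 5.4 applies to the copy with $L'=\lceil L\rceil$ and rounded coefficients. Estimate the value of every copy to within $H/\kappa$, using $O(\kappa^2\log(B\kappa/\delta))$ simulated runs of length $\lceil H\ln(2\kappa)\rceil$, and keep the best. ∎

For example, suppose each state carries one independent bit that equals $1$ with probability $\frac12+\frac{\rho V^\star(s)}{2H}$. The corollary applies with $\sigma,B=O(H/\rho)$. A correlation as weak as $\rho=1/\mathrm{poly}(H)$ thus suffices for the quasi-polynomial rate.

## 7 Examples and Hard Instances

### 7.1 Does pruning already exploit independent errors?

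It does not. Take a complete binary tree of depth $H\ge4$, with moves in both directions and $s_0$ at the root. One leaf is a sink paying $1$ per step, and all other rewards are $0$. Assumption 1 holds for $V^\star$ with $L=2$. Let $\widetilde V$ be as in Theorem 5.5(a), so that $\beta=2$.

The pruning rule of [9], written with discounting, discards a move $s\to s'$ only if $2\gamma\widetilde V(s')<V^\star(s)$. Since $V^\star(s')\ge\gamma V^\star(s)$, this requires $U_{s'}<\gamma^{-2}/2$, which has probability at most $2/H$. The effective state space therefore has expected size at least $2^H(1-2/H)^H\ge2^H/16$. At fixed accuracy, Theorem 5.4 uses $H^{O(\log H)}$ samples.

### 7.2 Why is the rate not polynomial?

The hard instance hides one rewarding leaf in a tree that alternates between bursts of branching and long corridors. Every leaf leads back to the root, so being on the correct route at depth $t$ is worth only $O(\varepsilon t)$. Retreating along an edge costs $\Omega(L)$.

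After a corridor of length $\Theta(\varepsilon t/L)$, it is therefore better to start over than to retreat. Beyond a wrong corridor, $V^\star$ does not depend on which leaf is rewarding. Corridors of this length leave room for $\Theta((L/\varepsilon)\log H)$ bursts, each with $H^{\Omega(1)}$ branches. The few states whose values do reveal the route are drowned in noise. Appendix B gives the proof.

### 7.3 Are the two assumptions needed?

Both are. Take $\varepsilon=2^{-10}$ and $b=\varepsilon H$ in Theorem 5.5(b). The instance in the proof has $|V^\star/\widetilde V-1|\le0.002$ everywhere, so it satisfies the condition of [9] with $\beta=1.002$. It requires $2^{\Omega(H)}$ samples. Taking $L=\lfloor\varepsilon H^{1/10}\rfloor$ in part (a) shows that, without a small bound on $L$, unbiased shaping can require $\exp(H^{\Omega(1)})$ samples.

## 8 Discussion

A pointwise error bound can badly misjudge a shaping term. In recoverable environments, a very noisy but unbiased term removes all dependence on the state space, while a very accurate but biased one may leave the problem exponentially hard. This suggests that effort in reward design is better spent on removing systematic errors than on reducing their magnitude.

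Our results have limitations. The algorithm needs a simulator when the dynamics are stochastic, and its constants make it a theoretical tool. Assumption 2 treats errors shared by exponentially many states as bias. Finally, the bias terms on the two sides of (4) differ by a factor of $\log H$.

## References

[1] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.

[2] M. Asai. Expected-case behavior of greedy best first search. arXiv:2612.04456, 2026.

[3] S. Banerjee, V. Cohen-Addad, A. Gupta, Z. Li. Graph searching with predictions. ITCS, 2023.

[4] L. Boczkowski, U. Feige, A. Korman, Y. Rodeh. Navigating in trees with permanently noisy advice. ACM Transactions on Algorithms 17(2), 2021.

[5] C.-A. Cheng, A. Kolobov, A. Swaminathan. Heuristic-guided reinforcement learning. NeurIPS, 2021.

[6] A. DePavia, E. Tani, A. Vakilian. Learning-based algorithms for graph searching problems. arXiv:2402.17736, 2024.

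[7] Y. Efroni, M. Ghavamzadeh, S. Mannor. Online planning with lookahead policies. NeurIPS, 2020.

[8] N. Golowich, A. Moitra. Can Q-learning be improved with advice? COLT, 2022.

[9] A. Gupta, A. Pacchiano, Y. Zhai, S. Kakade, S. Levine. Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. NeurIPS, 2022.

[10] N. Huyn, R. Dechter, J. Pearl. Probabilistic analysis of the complexity of A\*. Artificial Intelligence 15, 1980.

[11] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning 49, 2002.

[12] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning 49, 2002.

[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability 18, 1990.

[14] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. ICML, 1999.

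[15] A. Rosenberg, A. Hallak, S. Mannor, G. Chechik, G. Dalal. Planning and learning with adaptive lookahead. AAAI, 2023.

[16] S. Ross, G. Gordon, D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

[17] D. Silver et al. Mastering chess and shogi by self-play with a general reinforcement learning algorithm. arXiv:1712.01815, 2017.

## A Full Proofs for the Upper Bound

For $t<T$ we have $k(t)\le T$ and $t+k(t)<2T$. At an open node an early exit is possible, so $k(t)\ge2$. By the definition of $k$,
$$Lk(t)\le\varepsilon t\quad\text{and}\quad b\le\varepsilon t\qquad\text{at every open node.} \tag{5}$$

### A.1 Proof of Lemma 5.1

Each $\mu_i$ has mass at most one, and each added node has accumulated mass at least one. Hence $|C_i|\le i$.

Once a node $y$ joins the region it is never again an exit, so $\sum_i\mu_i(y)\le2$. A state occurs in early exits at no more than $T$ ages, which gives $\|w\|_\infty\le2T/n$. Clearly $\|w\|_1\le1$, and $\|w\|_2^2\le\|w\|_1\|w\|_\infty$. ∎

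### A.2 From Samples to the True Dynamics

The regions depend on the samples. The next lemma shows that they are too small to overfit.

**Lemma A.1.** *Let $(s,t)$ be sound, and consider any plan on a region $C$ on which Probe$(s,t)$ plans. Let $F$ be a function on nodes such that each $F(\cdot,t')$ is $V^\circ$ or some $W_j(\cdot,t')$. Then*
$$\big|(\widehat{\mathbb E}-\mathbb E)[R+\gamma^\tau F(s',t+\tau)]\big|\le\eta,\qquad\big|(\widehat{\mathbb P}-\mathbb P)(\text{early})\big|\le\eta.$$

*Proof.* Put $G=F$ outside $C$. At a node $(x,u)\in C$ with planned action $a$, put
$$G(x,u)=r(x,a)+\gamma\widehat P_u(\cdot|x,a)^\top G(\cdot,u+1).$$
Then $G$ takes values in $[0,H]$, and $G(s,t)$ is the empirical expectation in the statement.

Every node of $C$ is reachable from $(s,t)$ in the sample graph, and so is good. The functions $G(\cdot,u+1)$ and $F(\cdot,u+1)$ differ on at most $n$ states. By (G1),
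$$\big|(\widehat P_u-P)(\cdot|x,a)^\top G(\cdot,u+1)\big|\le\frac{\eta}{2T}+nH\cdot\frac{\eta}{2nHT}=\frac\eta T.$$
Unrolling the recursion for $G$ under the true dynamics, for at most $T$ steps, proves the first claim.

For the second claim, repeat the argument with no rewards, no discounting, and $F(\cdot,t')=\mathbf 1\{t'<t+k(t)\}$. This $F$ is constant at each age, so its empirical and true means agree. ∎

Call a state $s$ *sound* if $(s,t)$ is sound for every $t<T$.

**Lemma A.2.** *With probability at least $1-\delta$ over the shaping term and the samples, the probability that $\pi$ visits an unsound state before time $T$ is at most $\varepsilon$.*

*Proof.* Fix a node $(s,t)$. The functions $W_j(\cdot,t+1)$ depend only on $\widetilde V$ and on samples of ages above $t$. They are therefore independent of the samples at $(s,t)$. By Lemmas C.1 and C.2, (G1) fails with probability at most $2A(J+3)\exp(-n\eta^2/(8H^2T^2))$.

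The weights $w$ depend only on the samples. By Assumption 2, Lemma 5.1 and the Chernoff bound, (G2) fails with probability at most $2\exp(-n\eta^2/(4T\sigma^2))$. Since $H\le T$ and $\sigma\ge1$, the node fails to be good with probability at most
$$p_{\rm bad}=4A(J+3)\exp\big(-n\eta^2/(8T^4\sigma^2)\big).$$

Now fix a state $s$. Each node relevant to its soundness is specified by a starting age and a sequence of fewer than $2T$ pairs (action, sample index). There are at most $T(An^3)^{2T}$ specifications. A specified node of age $u$ is determined by samples of ages below $u$, and these are independent of the set of good nodes of age $u$. Hence $s$ is unsound with probability at most $T(An^3)^{2T}p_{\rm bad}$.

Under any policy, the law of the state at time $h$ is at most $A^h$ times its law under uniformly random actions. The latter law does not depend on the samples or the shaping. The probability in the statement therefore has expectation at most $A^T\,T(An^3)^{2T}p_{\rm bad}$, which is at most $\varepsilon\delta$ by (1). Markov's inequality finishes the proof. ∎

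### A.3 Proofs of Lemmas 5.2 and 5.3

At a sound open node, (G2) and Assumption 2 give
$$\big|\widehat{\mathbb E}\big[\gamma^\tau\mathbf 1_{\rm early}(\widetilde V-V^\circ)(s')\big]\big|\le b+\eta. \tag{6}$$

*Proof of Lemma 5.2.* We induct on $j$. The claim is trivial if $j=0$ or $t\ge T$. Otherwise, all exits of positive empirical probability are sound, so the induction hypothesis applies to them.

At a closed node, take the plan that is greedy for $Q^\circ$. Assumption 1 gives $\mathbb E[R+\gamma^\tau V^\circ(s')]\ge V^\circ(s)$. By induction and Lemma A.1,
$$W_j(s,t)\ge V^\circ(s)-\eta-2(j-1)\eta.$$

At an open node, Assumption 1 gives $\mathbb E[R+\gamma^\tau V^\circ(s')]\ge V^\circ(s)-Lk(t)$ for every plan. By (6), induction and Lemma A.1, the quantity clipped in (3) is at least
$$2\varepsilon t-(b+\eta)-2(j-1)\eta-\eta+V^\circ(s)-Lk(t).$$
By (5), this is at least $V^\circ(s)-2j\eta$. Clipping preserves the bound because $V^\circ\le H$. ∎

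*Proof of Lemma 5.3.* At a closed node, apply Lemma A.1 to the maximizing plan. At an open node, (6) and Lemma A.1 bound the quantity clipped in (3) by
$$2\varepsilon t+b+2\eta+\mathbb E[R+\gamma^\tau Y].$$
This bound is nonnegative, so it also holds after clipping. Now use $b\le\varepsilon t$.

At an open node, each plan in the mixture exits early with empirical probability above $1/2$. At a closed node, every plan on the region times out with empirical probability at least $1/2$. By Lemma A.1, the true success probability is at least $1/2-\eta\ge1/3$. ∎

### A.4 Full Proof of Theorem 5.4

**Sample count.** The regions of a probe are nested. Evaluating $W_j$ at a node thus uses the samples of at most $n$ nodes, which is at most $An^4$ draws. It also needs at most $An^4$ values of $W_{j-1}$. A stage therefore costs at most $\sum_{j=1}^J(An^4)^j\le2(An^4)^J$ calls.

**Value.** Condition on the samples and the shaping term, on the event of Lemma A.2. Let stage $i$ begin at real time $h_i$, at node $(x_i,t_i)$, with counter $j_i$. Let $\iota\le\infty$ be the first stage for which $x_i$ is unsound. Define
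$$\Phi_i=\begin{cases}V^\circ(x_i),&t_i=0,\\ W_{j_i}(x_i,t_i),&t_i>0.\end{cases}$$

For $i<\iota$, Lemma 5.2 gives $\Phi_i\le W_{j_i}(x_i,t_i)+2J\eta$. The variable $Y$ of Lemma 5.3 equals $\Phi_{i+1}$ unless the block is cut, in which case $Y=H\le\Phi_{i+1}+H$. Write $\mathbb E_i$ for expectation given the history at the start of stage $i$. Since $2(J+1)\eta=\varepsilon$,
$$\Phi_i\le\mathbb E_i\big[R_i+\gamma^{\tau_i}\Phi_{i+1}+H\gamma^{\tau_i}\mathbf 1_{{\rm cut},i}\big]+\varepsilon+3\varepsilon t_i\mathbf 1_{{\rm open},i}.$$

Multiply by $\gamma^{h_i}\mathbf 1\{i<\iota\}$, take expectations, and sum. Rewards are nonnegative, $\Phi_i\in[0,H]$, and $\sum_i\gamma^{h_i}\le H$. Hence
$$V^\circ(s_0)-V^\pi(s_0)\le\varepsilon H+H\,\mathbb E\gamma^{h_\iota}+3\varepsilon\,\mathbb E\sum_{i<\iota}\gamma^{h_i}t_i\mathbf 1_{{\rm open},i}+H\,\mathbb E\sum_{i<\iota}\gamma^{h_{i+1}}\mathbf 1_{{\rm cut},i}, \tag{7}$$
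where $\gamma^{h_\iota}=0$ if $\iota=\infty$. Define the *weight* of a block as the sum of $\gamma^h$ over its time steps. The weights of all blocks sum to $H$.

*Unsound states.* By Lemma A.2, $\mathbb E\gamma^{h_\iota}\le\varepsilon+\gamma^T\le2\varepsilon$.

*Open stages.* Each open stage with $i<\iota$ exits early with conditional probability at least $1/3$. Therefore
$$\mathbb E\sum_{i<\iota}\gamma^{h_i}t_i\mathbf 1_{{\rm open},i}\le3\,\mathbb E\sum_{i<\iota}\gamma^{h_i}t_i\mathbf 1_{{\rm open},i}\mathbf 1_{{\rm early},i}.$$
Each block contributes at most one term on the right. That term is at most the block's weight, because the block contains the $t_i$ steps before $h_i$. The third term of (7) is thus at most $9\varepsilon H$.

*Cuts at age at least $T$.* If such a block ends at time $h$, its weight is at least $T\gamma^h\ge H\gamma^h/\varepsilon$. These cuts contribute at most $\varepsilon H$ to (7).

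*Cuts at age below $T$.* After $\lceil(b+L)/\varepsilon\rceil$ time-outs in a block, the age is at least $(b+L)/\varepsilon$. From then on $k(t)\ge\varepsilon t/(2L)$, so each time-out multiplies the age by at least $1+\varepsilon/(2L)\ge e^{\varepsilon/(4L)}$. Thus $J_0$ time-outs bring the age to at least $T$.

A block cut at age below $T$ consequently has $J$ stages, no open early exit, and fewer than $J_0$ time-outs. It has fewer than $J/6$ successes. Apply Lemma C.1 to the success indicators of a block, padded with ones once the block ends or stage $\iota$ is reached. Given the history at the start of the block, such a cut occurs before $\iota$ with probability at most
$$e^{-J/18}=e^{-J_0/3}\le1/T\le\varepsilon/H.$$
A block starting at time $h$ therefore contributes at most $\varepsilon\gamma^h$ to (7) in expectation. The total is at most $\varepsilon H$.

Adding these bounds gives $(1+2+9+1+1)\varepsilon H=14\varepsilon H$. ∎

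## B Full Proofs for the Lower Bounds

### B.1 The Construction

Let $\theta=256\varepsilon/(L-1)\le1/4$. Given integers $d\ge2$, $I\ge1$ and $X_0\ge\max\{4(d+1),1/\varepsilon\}$, define
$$y_j=\lceil\theta X_{j-1}\rceil,\qquad X_j=X_{j-1}+d+y_j\le\tfrac32X_{j-1},\qquad X=X_I.$$
We require $LX\le H/4$. We will use $\gamma^t\ge1/2$ for $t\le H/2$.

**The tree.** A path of $X_0$ edges leads from the root $s_0$ to a level-$0$ *junction*. For $1\le j\le I$, each level-$(j-1)$ junction is the root of a complete binary tree of depth $d$. Each of its $2^d$ ends is continued by a *corridor* of $y_j$ edges. The bottom of a corridor is a level-$j$ *endpoint*, at depth $X_j$.

For $j<I$, one of these $2^d$ endpoints is a leaf and the others are level-$j$ junctions. For $j=I$, all are leaves. The number of level-$I$ leaves is $K=(2^d-1)^{I-1}2^d\ge2^{dI/2}$. One of them, $\lambda$, is the *secret*.

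**The MDP $M_\lambda$.** There are three actions.

- At a vertex that is not a leaf, *left* and *right* pay $1/2$ and move to the corresponding child, or to the only child.
- At a leaf, *left* and *right* pay $1/2$ and move to the root, except at $\lambda$, where they enter the *prize chain*. This chain has $p=\lceil20\varepsilon(X+1)\rceil$ states, each paying $1$, and ends at the root.
- *Up* moves to the parent in $L-1$ steps, each paying $0$, through $L-2$ private intermediate states. At the root it acts as *left*.

All actions coincide at prize and intermediate states. Only the transitions at $\lambda$ depend on the secret.

**Lemma B.1.** *In $M_\lambda$:*

1. *$V^\star(s_0)=(\frac12+g)H$ for some $g\in[4\varepsilon,16\varepsilon]$ that does not depend on $\lambda$.*
2. *$|V^\star(s)-V^\star(s_0)|\le32\varepsilon X+L$ for all $s$.*
3. *The action* up *is strictly suboptimal at every endpoint.*
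4. *Assumption 1 holds with $V^\circ=V^\star$.*
5. *For any two secrets, the optimal values differ on at most $2^{d+1}LX$ states.*

*Proof.* (1) Always walking down to $\lambda$ is optimal from the root. No policy collects its $i$-th prize reward sooner, and all other rewards are at most $1/2$. This policy follows a cycle of length $\ell=X+1+p\le H/2$. Hence
$$g=\frac12\cdot\frac{\sum_{u=X+1}^{\ell-1}\gamma^u}{\sum_{u=0}^{\ell-1}\gamma^u}\in\Big[\frac{p}{4\ell},\frac{p}{2\ell}\Big].$$
Since $X\ge1/\varepsilon$ and $\varepsilon\le2^{-10}$, we have $p/\ell\in[16\varepsilon,32\varepsilon]$.

(2) Let $v=V^\star-V^\star(s_0)$. This is the optimal value function when all rewards are lowered by $\frac12+g$. Downward and leaf moves then pay $-g$, upward steps pay less than $-\frac12$, and prize steps pay $\frac12-g>0$. In particular, $0\le v\le p/2\le32\varepsilon X$ on the prize chain.

Walking from the root to a vertex $x$ of depth $t$ shows $0\ge-gt+\gamma^tv(x)$. Walking from $x$ to a leaf $e$ edges below it, and then leaving that leaf, gives a lower bound. Together,
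$$-g(e+1)\le v(x)\le2gt. \tag{8}$$
Thus $|v|\le32\varepsilon X$ at vertices. Intermediate states add at most $L$.

(3) Let $x$ be a level-$j$ endpoint. It is either a leaf or has a leaf $X_{j+1}-X_j\le\frac34X_{j-1}$ edges below it. By (8), $v(x)\ge-gX_{j-1}$.

Suppose that an optimal stationary deterministic policy plays *up* at $x$. If it turns downward before reaching the top of the corridor, it cycles forever around one edge. Then $v(x)\le-gH$, a contradiction.

Otherwise it reaches the top after $(L-1)y_j\le H/2$ upward steps. The top has depth $X_{j-1}+d\le\frac54X_{j-1}$. By (8),
$$v(x)\le-\tfrac14(L-1)y_j+\tfrac52gX_{j-1}\le\big(-64\varepsilon+\tfrac52g\big)X_{j-1}\le-\tfrac32gX_{j-1},$$
again a contradiction.

(4) Each move along a tree edge, in either direction, lies on a cycle of length $L$. For such a move, $Q^\star(s,a)\ge\gamma^LV^\star(s)\ge V^\star(s)-L$. At a leaf, *left* and *right* are optimal by (3). On the prize chain, all actions are optimal.

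(5) For an endpoint $x$, let $\mathcal T_x$ consist of its subtree, including $x$, and the intermediate states of the edges in that subtree. Suppose $\lambda\notin\mathcal T_x$. By (3), $V^\star$ solves the Bellman equations on $\mathcal T_x$ with *up* deleted at $x$. The only remaining transitions out of $\mathcal T_x$ lead to the root, whose value does not depend on $\lambda$. These equations have a unique solution, so $V^\star$ on $\mathcal T_x$ is the same for all $\lambda\notin\mathcal T_x$.

Values at the root and on the prize chain never depend on the secret. For two secrets, values can thus differ only along the initial path, and in the binary trees and corridors directly below junctions that are ancestors of either secret. These parts contain at most $2^{d+1}X$ edges, and each edge accounts for fewer than $L$ states. ∎

### B.2 Full Proof of Theorem 5.5

**Lemma B.2.** *Suppose that the laws of $\widetilde V$ under any two secrets are within total variation distance $\varepsilon/2$. Then every agent with expected loss at most $\varepsilon H$ on all $M_\lambda$ has $N>\varepsilon K/2$.*

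*Proof.* Suppose $N\le\varepsilon K/2$. Run the agent for at most $N$ transitions in the MDP where every leaf leads to the root, with $\widetilde V$ drawn as under some fixed secret. It tries *left* or *right* at no more than $N$ leaves. Hence some level-$I$ leaf $\lambda$ is tried with probability at most $\varepsilon/2$.

Couple this run with the run on $M_\lambda$ so that the shaping terms agree with probability at least $1-\varepsilon/2$. When they agree, the runs coincide until $\lambda$ is tried. On $M_\lambda$, the agent therefore collects a prize reward during its first $T=\lceil H/\varepsilon\rceil$ steps with probability at most $\varepsilon$. Its expected value is at most
$$\frac H2+\frac H2(\varepsilon+\gamma^T)\le\frac H2+\varepsilon H.$$
By Lemma B.1(1), its expected loss is at least $3\varepsilon H$, a contradiction. ∎

*Proof of part (a).* Choose
$$d=\Big\lfloor\tfrac14\log_2H\Big\rfloor,\qquad X_0=\Big\lceil\frac{(d+1)L}{\varepsilon}\Big\rceil,\qquad I=\Big\lfloor\frac{\ln H}{40\theta}\Big\rfloor.$$
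Then $d+1\le\theta X_0$, so $X_j\le(1+2\theta)X_{j-1}$ and $X\le H^{1/20}X_0$. Since $L\le L/\varepsilon\le H^{1/10}$, we have $LX=O(H^{1/4}\log H)$. The requirements of the construction hold once $H\ge H_0$.

By Lemma B.1(1) and (2), all values are at least $H/2-LX\ge H/4$. The values of a state under two secrets differ by at most $2LX$. For $H/4\le z\le z'$, the uniform laws on $[z/2,3z/2]$ and $[z'/2,3z'/2]$ are within total variation distance
$$\frac{3(z'-z)}{2z'}\le\frac{6(z'-z)}{H}.$$
Summing over the states in Lemma B.1(5), the laws of $\widetilde V$ under two secrets are within
$$\frac{24\cdot2^d(LX)^2}{H}=O\big(H^{-1/4}\log^2H\big).$$
This is at most $\varepsilon/2$ for $H\ge H_0$, because $\varepsilon\ge H^{-1/10}$. Lemma B.2 gives $N>\frac\varepsilon2\,2^{dI/2}$. Since $dI=\Theta((L/\varepsilon)\log^2H)$, the claim follows.

*Proof of part (b).* Use the construction with $L=2$, which also satisfies Assumption 1 for every larger $L$. Choose
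$$I=1,\qquad d=\Big\lfloor\frac{b}{400\varepsilon}\Big\rfloor-1,\qquad X_0=4(d+1).$$
Then $X_0\ge1/\varepsilon$ and $X\le6(d+1)\le0.015\,b/\varepsilon\le H/8$, as required.

Let $\widetilde V$ be the constant $V^\star(s_0)\ge H/2$, which does not depend on the secret. By Lemma B.1(2), $\|\widetilde V-V^\star\|_\infty\le0.48b+2\le b$. Lemma B.2 gives $N>\varepsilon2^{d-1}$. Since $d+2\ge1/\varepsilon\ge2^{10}$, this is at least $2^{d/2}=2^{\Omega(b/\varepsilon)}$. ∎

## C Supporting Technical Lemmas

**Lemma C.1 (Azuma–Hoeffding).** *Let $Z_1,\dots,Z_m$ take values in $[0,B]$ and be adapted to a filtration $(\mathcal F_i)$. For $z>0$, the sum $\sum_i(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}])$ is at least $mz$ with probability at most $e^{-2mz^2/B^2}$. The same bound holds for it being at most $-mz$.*

**Lemma C.2 (Dvoretzky–Kiefer–Wolfowitz, with the constant of [13]).** *The empirical distribution function of $m$ i.i.d. real random variables is uniformly within $z$ of the true one, except with probability at most $2e^{-2mz^2}$.*

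On a countable set, enumerate the elements and write each atom as a difference of two values of the distribution function. This gives $\|\widehat P-P\|_\infty\le2z$ with the same probability, which is the form used in Lemma A.2.
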